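# A Mean Plus a Sample Variance: A Short Proof of the Local-Global Tradeoff in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A device in a federated network can predict with its own model, with a model shared by all devices, or with a mixture of the two. The main theorem of Liang et al. (2020) gives the generalization error of this mixture for linear regression. Its proof passes through a bias-variance decomposition and evaluates a bias, two variances and a covariance. We replace these steps with one identity: on every dataset, the error averaged over devices is a squared *sample mean* plus a *sample variance*. Taking expectations gives the theorem. The argument is self-contained and uses only second moments. It also identifies an input normalization that the printed formula needs, and gives the exact error for inputs of any scale.

## 1 Introduction

Federated learning trains models on data held by many devices [2]. A local model targets the right device but sees little data, while a global model sees all the data but ignores differences between devices. To explain the performance of their algorithm LG-FedAvg, Liang et al. [1] study the predictor $f_\alpha$ that puts weight $\alpha$ on a local least-squares model and $1-\alpha$ on a global one. For $M$ devices with $N$ points each in dimension $d$, data variance $\sigma^2$ and device variance $\rho^2$, their main result [1, Theorem 2] reads

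$$
\mathcal E(f_\alpha)=\alpha^2\frac dN\sigma^2+(1-\alpha)^2\frac{M-1}{M}\rho^2+(1-\alpha^2)\frac{d}{MN}\sigma^2. \tag{1}
$$

In this paper, we prove it by splitting each device's error into a part common to all devices and a part that sums to zero across devices. This has three benefits:

1) *Simplicity:* The proof consists of one algebraic identity and the expected values of a squared sample mean and a sample variance. The covariance between the local and global models is never computed.

2) *Exactness:* Equation (1) holds exactly when the inputs have mean squared norm $1$. For mean squared norm $\kappa$, the quantity $\rho^2$ must be replaced by $\kappa\rho^2$. We prove the result for every $\kappa$.

3) *Generality:* No Gaussian assumption is used, and the same identity gives the error on fresh test inputs.

## 2 Related Work

**Personalized Federated Learning** has produced several formulas of this type since [1]. Donahue and Kleinberg [3, Theorem 4.2] compute the error of an arbitrary weighted average of local regressions and specialize it to local-global mixtures in their Corollary 4.4. Their formula already carries the input scale that is missing from (1). For mean estimation, Grimberg et al. [4] mix two independent estimates, and Liu et al. [5, Lemma 6.7] mix the local estimate with the average over the other devices. Ozkara et al. [6, Theorem 1] treat the optimal weight. Our contribution is a shorter derivation of a known formula, and §5 compares the routes.

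**Shrinkage Estimation** supplies our tool. Separating a sample into its mean and its deviations is the classical analysis of variance. Its use for shrinkage toward a grand mean goes back to Lindley [7] and Efron and Morris [8], and the optimal weight below is Bühlmann's credibility factor [9].

**Multi-Task Learning** contains the argument closest to ours in spirit. Solnon [10, §3.2] analyzes multi-task kernel ridge regression by splitting the risk into bias and variance, then evaluating each in an eigenbasis that separates the task average from the differences between tasks. We apply that separation directly to the realized error, which removes both the bias-variance step and the diagonalization.

## 3 Local and Global Least Squares

We use the student-teacher model of [1, §4]. We describe local training (§3.1), global training (§3.2) and evaluation (§3.3).

**Notation:** A bar denotes an average over devices, $\bar{\mathbf a}=\frac1M\sum_{m=1}^M\mathbf a_m$. As in the training objectives of [1], all devices use the inputs $\mathbf x_1,\dots,\mathbf x_N$, which may be fixed or random. They form the rows of $\mathbf X\in\mathbb R^{N\times d}$. We take $\mathbf X$ to have rank $d$, which is the condition for those objectives to have unique minimizers. Put

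$$
\mathbf S=\tfrac1N\mathbf X^\top\mathbf X,\qquad \|\mathbf w\|_{\mathbf S}^2=\mathbf w^\top\mathbf S\mathbf w=\tfrac1N\|\mathbf X\mathbf w\|^2,\qquad \kappa=\mathbb E\operatorname{tr}\mathbf S=\tfrac1N\sum_{i=1}^N\mathbb E\|\mathbf x_i\|^2,
$$

and assume $\kappa<\infty$.

### 3.1 Local Models

Device $m$ has teacher weights $\mathbf u_m=\mathbf v+\mathbf r_m$ and observes $\mathbf y_m=\mathbf X\mathbf u_m+\boldsymbol\epsilon_m$. The offsets $\mathbf r_m$ are i.i.d. with mean zero and covariance $\rho^2\mathbf I_d$. The noise vectors $\boldsymbol\epsilon_m$ are i.i.d. with mean zero and covariance $\sigma^2\mathbf I_N$. Offsets, noise and inputs are mutually independent. The Gaussian model of [1] is a special case. The local least-squares model is

$$
\hat{\mathbf u}_m=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf y_m .
$$

### 3.2 Global Model

The global model $\hat{\mathbf v}$ minimizes $\sum_m\|\mathbf X\mathbf w-\mathbf y_m\|^2$ over $\mathbf w$. Its normal equation is $\mathbf X^\top\mathbf X\hat{\mathbf v}=\mathbf X^\top\bar{\mathbf y}$, so

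$$
\hat{\mathbf v}=\frac1M\sum_{m=1}^M\hat{\mathbf u}_m. \tag{2}
$$

### 3.3 Evaluation

For $\alpha\in[0,1]$, device $m$ predicts $f_\alpha(\mathbf x)=\mathbf w_m^\top\mathbf x$, where $\mathbf w_m=\alpha\hat{\mathbf u}_m+(1-\alpha)\hat{\mathbf v}$. The local error, total error and generalization error of [1] are

$$
\hat{\mathcal E}_m=\frac1N\sum_{i=1}^N(\mathbf w_m^\top\mathbf x_i-\mathbf u_m^\top\mathbf x_i)^2=\|\mathbf w_m-\mathbf u_m\|_{\mathbf S}^2,\qquad
\hat{\mathcal E}=\frac1M\sum_{m=1}^M\hat{\mathcal E}_m,\qquad
\mathcal E(f_\alpha)=\mathbb E\hat{\mathcal E}_m .
$$

By symmetry between devices, $\mathcal E(f_\alpha)=\mathbb E\hat{\mathcal E}$. Liang et al. also write $\mathcal E$ as an expectation over a generic input with a noisy label. Appendix B treats that reading.

## 4 Theoretical Analysis

We state a decomposition of the error, then deduce the generalization error and the best mixing weight. The complete proofs are in Appendix A. Define

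$$
\mathbf e_m=\hat{\mathbf u}_m-\mathbf u_m,\qquad \mathbf z_m=\alpha\mathbf e_m-(1-\alpha)\mathbf r_m .
$$

Here $\mathbf e_m$ is the error of the local model, and $\mathbf z_m$ is the error the mixture would have if $\hat{\mathbf v}$ were replaced by the true $\mathbf v$.

**Theorem 1.** *For every realization of the data,*

$$
\hat{\mathcal E}=\|\bar{\mathbf e}\|_{\mathbf S}^2+\frac1M\sum_{m=1}^M\|\mathbf z_m-\bar{\mathbf z}\|_{\mathbf S}^2. \tag{3}
$$

The first term is free of $\alpha$ because mixing does not move the average of the models. The whole tradeoff lies in the second term, which is the sample variance of the $\mathbf z_m$.

**The two baselines:** Write

$$
s=\frac dN\sigma^2,\qquad t=\kappa\rho^2 .
$$

These will be the mean squared sizes of $\mathbf e_m$ and $\mathbf r_m$. The local model $f_1$ has $\mathbf z_m=\mathbf e_m$ and error $s$. The global model $f_0$ has $\mathbf z_m=-\mathbf r_m$ and error $\frac sM+\frac{M-1}{M}t$. Both values are cases of the next theorem and need no separate argument.

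**The mixture:** Taking expectations in (3) gives the main result.

**Theorem 2.** *The generalization error of $f_\alpha$ is*

$$
\mathcal E(f_\alpha)=\frac sM+\frac{M-1}{M}\Big(\alpha^2s+(1-\alpha)^2t\Big), \tag{4}
$$

*that is,*

$$
\mathcal E(f_\alpha)=\alpha^2\frac dN\sigma^2+(1-\alpha)^2\frac{M-1}{M}\kappa\rho^2+(1-\alpha^2)\frac d{MN}\sigma^2 .
$$

*In particular, (1) holds when $\kappa=1$.*

**Corollary 1.** *If $M\ge2$ and $\sigma^2,\rho^2>0$, then $\mathcal E(f_\alpha)$ has the unique minimizer*

$$
\alpha^*=\frac{t}{s+t}=\frac{\kappa\rho^2}{\kappa\rho^2+\frac dN\sigma^2},
$$

*and $f_{\alpha^*}$ has strictly smaller error than both the local and the global model.*

This recovers the conclusion of [1]: device variance favors the local model, data variance favors the global model, and the best predictor uses both.

**The input scale:** The factor $\kappa$ cannot be omitted in general. The statement in [1] fixes no input scale, and its proof takes $\mathbb E[\mathbf x\mathbf x^\top]=\mathbf I_d$, which gives $\kappa=d$. Under that choice, let $M=2$, $\sigma=0$ and $\alpha=0$. Then $\mathbf w_1-\mathbf u_1=(\mathbf r_2-\mathbf r_1)/2$, so the error is $d\rho^2/2$, whereas (1) gives $\rho^2/2$.

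The difference arises where [1] evaluates the trace of $\rho^2\mathbf I_d$ as $\rho^2$. For these inputs, (1) is correct if its $\rho^2$ is read as the total variance $\mathbb E\|\mathbf r_m\|^2$. Theorem 2 covers that reading too, since then $t=\mathbb E\|\mathbf r_m\|^2$.

## 5 Comparison with Existing Proofs

The local and global models are correlated, because the global model uses the local data. Earlier derivations handle this in three ways.

**Computing the covariance [1]:** One proves a bias-variance decomposition and factors $(1-\alpha)^2$ out of the bias. One then evaluates the bias, the two variances and the covariance, and recombines the four terms.

**Expanding over devices [3]:** One first proves a formula for arbitrary weights. One then substitutes $\alpha+\frac{1-\alpha}{M}$ for the device's own weight and $\frac{1-\alpha}{M}$ for the others, and simplifies separate sums of squares for the noise and the offsets.

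**Leaving one device out [4, 5]:** This is the shortest earlier route we know. Transferred to the present setting, it changes the parameter to $\beta=\alpha+\frac{1-\alpha}{M}$ and computes the error of the average of the other $M-1$ models. The result is $\beta^2s+(1-\beta)^2\frac{s+Mt}{M-1}$, which must then be expanded back in terms of $\alpha$.

In (3), the two parts of the error are orthogonal on every dataset, so there is no correlation to handle. Noise and offset enter the sample variance as a single vector that does not depend on $M$. The number of devices therefore appears only through the familiar factors $\frac1M$ and $\frac{M-1}{M}$, and (4) is read off with no change of parameter and no expansion of weights. All of these proofs are elementary, and the gain here is the removal of those computations.

## 6 Conclusion

We showed that the error of a local-global mixture is a squared sample mean plus a sample variance. The generalization formula of Liang et al., with its input scale made explicit, is the expectation of this identity. The two baselines and the optimal mixing weight follow at once.

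## References

[1] P. P. Liang, T. Liu, L. Ziyin, N. B. Allen, R. P. Auerbach, D. Brent, R. Salakhutdinov and L.-P. Morency. Think locally, act globally: Federated learning with local and global representations. arXiv:2001.01523, 2020.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[3] K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. arXiv:2010.00753, 2020.

[4] F. Grimberg, M.-A. Hartley, S. P. Karimireddy and M. Jaggi. Optimal model averaging: Towards personalized collaborative learning. arXiv:2110.12946, 2021.

[5] Z. Liu, S. Hu, Z. S. Wu and V. Smith. On privacy and personalization in cross-silo federated learning. *NeurIPS*, 2022. arXiv:2206.07902.

[6] K. Ozkara, A. M. Girgis, D. Data and S. Diggavi. A generative framework for personalized learning and estimation: Theory, algorithms, and privacy. arXiv:2207.01771, 2022.

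[7] D. V. Lindley. Discussion of C. Stein, "Confidence sets for the mean of a multivariate normal distribution". *J. Roy. Statist. Soc. B* 24, 1962.

[8] B. Efron and C. Morris. Stein's estimation rule and its competitors: An empirical Bayes approach. *J. Amer. Statist. Assoc.* 68, 1973.

[9] H. Bühlmann. Experience rating and credibility. *ASTIN Bulletin* 4, 1967.

[10] M. Solnon. Comparison between multi-task and single-task oracle risks in kernel ridge regression. arXiv:1307.5286, 2013.

# Appendix

## A Theoretical Analysis

Each result of §4 is recalled here and followed by its proof.

**Theorem 1.** $\hat{\mathcal E}=\|\bar{\mathbf e}\|_{\mathbf S}^2+\frac1M\sum_m\|\mathbf z_m-\bar{\mathbf z}\|_{\mathbf S}^2$.

*Proof.* By (2), $\hat{\mathbf v}=\mathbf v+\bar{\mathbf r}+\bar{\mathbf e}$. Hence

$$
\mathbf w_m-\mathbf u_m=\alpha\mathbf e_m+(1-\alpha)(\bar{\mathbf e}+\bar{\mathbf r}-\mathbf r_m)=\bar{\mathbf e}+(\mathbf z_m-\bar{\mathbf z}).
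$$

Take squared norms and average over $m$. The cross term vanishes because $\sum_m(\mathbf z_m-\bar{\mathbf z})=\mathbf 0$. ∎

We next use the two textbook formulas for i.i.d. centered vectors $\mathbf a_1,\dots,\mathbf a_M$ with finite second moment, in any fixed inner-product norm:

$$
\mathbb E\|\bar{\mathbf a}\|^2=\frac1M\,\mathbb E\|\mathbf a_1\|^2,\qquad
\mathbb E\,\frac1M\sum_m\|\mathbf a_m-\bar{\mathbf a}\|^2=\frac{M-1}{M}\,\mathbb E\|\mathbf a_1\|^2. \tag{5}
$$

The first holds because $\mathbb E\langle\mathbf a_j,\mathbf a_m\rangle=0$ for $j\ne m$. The second follows because the sample variance equals $\frac1M\sum_m\|\mathbf a_m\|^2-\|\bar{\mathbf a}\|^2$.

**Theorem 2.** $\mathcal E(f_\alpha)=\frac sM+\frac{M-1}{M}\big(\alpha^2s+(1-\alpha)^2t\big)$, *where $s=\frac dN\sigma^2$ and $t=\kappa\rho^2$.*

*Proof.* Condition on $\mathbf X$. Since $\mathbf e_m=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\boldsymbol\epsilon_m$, the pairs $(\mathbf e_m,\mathbf r_m)$ are i.i.d. with independent centered components. Also $\mathbf X\mathbf e_m=\mathbf P\boldsymbol\epsilon_m$, where $\mathbf P$ is the orthogonal projection onto the $d$-dimensional column space of $\mathbf X$. Therefore

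$$
\mathbb E\|\mathbf e_m\|_{\mathbf S}^2=\frac{\sigma^2}{N}\operatorname{tr}\mathbf P=s,\qquad
\mathbb E\|\mathbf z_m\|_{\mathbf S}^2=\alpha^2s+(1-\alpha)^2\rho^2\operatorname{tr}\mathbf S .
$$

Apply the two formulas in (5) to the two terms of (3), and average over $\mathbf X$. ∎

**Corollary 1.** *If $M\ge2$ and $\sigma^2,\rho^2>0$, the unique minimizer is $\alpha^*=t/(s+t)$, and it is strictly better than $\alpha=0$ and $\alpha=1$.*

*Proof.* Since $\mathbf X\neq\mathbf 0$, we have $\kappa>0$. Thus $s,t>0$ and $0<\alpha^*<1$. Both claims follow from (4) and

$$
\alpha^2s+(1-\alpha)^2t=\frac{st}{s+t}+(s+t)(\alpha-\alpha^*)^2 .
$$

∎

## B Fresh Test Inputs

Let $\mathbf x$ be a test input, independent of everything else, with positive definite second moment $\boldsymbol\Sigma=\mathbb E[\mathbf x\mathbf x^\top]$. We consider two settings:

1) *Shared inputs:* $\mathbf X_m=\mathbf X$ for all $m$, as in §3.

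2) *Separate inputs:* The devices have i.i.d. input matrices $\mathbf X_m$ of rank $d$, independent of the offsets and noise. The global model is defined by the average (2), which is the form used in the proofs of [1].

**Proposition 1.** *In either setting, $\mathbb E(\mathbf w_m^\top\mathbf x-\mathbf u_m^\top\mathbf x)^2$ equals the right side of (4) with*

$$
s=\sigma^2\,\mathbb E\operatorname{tr}\!\big(\boldsymbol\Sigma(\mathbf X_1^\top\mathbf X_1)^{-1}\big),\qquad t=\rho^2\operatorname{tr}\boldsymbol\Sigma,
$$

*provided the expectation defining $s$ is finite. Independent centered noise of variance $\sigma^2$ on the test label adds $\sigma^2$.*

*Proof.* The error is $\mathbb E\|\mathbf w_m-\mathbf u_m\|_{\boldsymbol\Sigma}^2$, which is the same for all $m$. The proof of (3) used only (2), so it holds with $\boldsymbol\Sigma$ in place of $\mathbf S$. Given the training inputs, $\mathbf e_m$ is centered, is independent of $\mathbf r_m$, and has covariance $\sigma^2(\mathbf X_m^\top\mathbf X_m)^{-1}$. Hence

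$$
\mathbb E\|\mathbf e_m\|_{\boldsymbol\Sigma}^2=s,\qquad \mathbb E\|\mathbf z_m\|_{\boldsymbol\Sigma}^2=\alpha^2s+(1-\alpha)^2t .
$$

The pairs $(\mathbf e_m,\mathbf r_m)$ are i.i.d. and centered, conditionally on $\mathbf X$ in the first setting and unconditionally in the second. So (5) applies and gives (4). Test noise contributes its variance and no cross term. ∎

If $\mathbf X_1^\top\mathbf X_1=N\boldsymbol\Sigma$, then $s=\frac dN\sigma^2$ exactly. If the rows are i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and $N>d+1$, the inverse Wishart mean $\mathbb E(\mathbf X_1^\top\mathbf X_1)^{-1}=\boldsymbol\Sigma^{-1}/(N-d-1)$ gives $s=\frac{d}{N-d-1}\sigma^2$, as in [3, Theorem 4.1]. On fresh Gaussian inputs, $d/N$ is therefore the leading-order coefficient in the small-$d/N$ regime assumed in the appendix of [1].
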